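# Collapse by noise: How self-training on noisy features flattens a random boolean function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on noisy features tends to learn something simpler than the function that labeled its data. We ask what happens when each model labels the data for the next one, starting from a uniformly random boolean function on $n\to\infty$ bits. We treat two kinds of students, neither of which has an inductive bias: lookup tables trained on balanced datasets whose sizes lie in an explicit window, at every fixed bitflip rate $p\in(0,1/2)$, and exactly Bayes-optimal students, at rates $p\in[0.3,1/2)$. In both cases we prove that the nonlinear chain follows a linear one. Uniformly in $t$, generation $t$ agrees on almost all inputs with the optimal predictor for the *original* target under $t$ rounds of noise. Its expected sensitivity is therefore $\frac{2n}{\pi}\arctan((1-2p)^t)+o(n)$, and the chain collapses toward a constant in a window of bounded width around generation $\log n/(2\log\frac1{1-2p})$. Before this window, each student is asymptotically uncorrelated with its teacher. Nevertheless, with high probability, the final constant is the majority label of the original target.

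## 1 Introduction

Models are increasingly trained on labels produced by earlier models, and the inputs attached to those labels are often noisy. Peters et al. (2026) studied one round of learning from noisy features. If labels come from a boolean function $f$ and the input bits are flipped at random, then loss minimization aims at the optimal predictor $f_N^*$, which usually differs from $f$. For a random target, they showed that $f_N^*$ has lower expected sensitivity than $f$. They used this to explain why transformers get trapped in simple solutions.

Their calculation identifies a pressure toward simplicity that comes from the data and acts on any architecture. It does not say where that pressure leads. The map $f\mapsto f_N^*$ has many fixed points, including parity, the most sensitive function of all. Repeated training might stall at a complicated fixed point, or it might destroy everything. In the second case we would like to know how long this takes and whether any trace of the target survives.

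Iterating a one-step approximation cannot answer these questions. We will see that the outcome is decided by an imbalance of order $2^{-n/2}$ in the truth table of $f$, while each of the early generations rewrites about half of that table.

**Our contributions.** We work with uniformly random targets. Items (i)–(iii) hold for the two kinds of students in Theorem 1: lookup tables with sample sizes in a prescribed window, at any fixed $p\in(0,1/2)$, and optimal students at $p\in[0.3,1/2)$. (i) We show that rounding to a boolean function in intermediate generations has asymptotically no effect, uniformly over all generations. (ii) We compute the limiting correlation between any two generations at any two inputs, which gives the sensitivity of each generation and the profile of the collapse. (iii) We show that the chain ends at the majority label of the target with high probability. (iv) We show that, with a bounded number of examples per input, collapse takes $\Omega(n)$ generations instead of $\Theta(\log n)$.

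### 1.1 Prior work

**Learning from noisy features:** Bshouty et al. (2003) studied this noise model using Fourier analysis. Weinberger & Shayevitz (2019) studied the fixed points of $f\mapsto f_N^*$, which they call self-predicting functions. The closest result to ours is Proposition 2 of Peters et al. (2026), which is the case $t=1$ of our sensitivity formula. We know of no earlier description of later generations for a random target.

**Self-training and collapse:** Training a student on noised inputs labeled by a teacher is the basis of the noisy student method (Xie et al., 2020). Mobahi et al. (2020) showed that repeated distillation simplifies regularized kernel regression, where no thresholding occurs between rounds. Shumailov et al. (2024) attribute the collapse of recursively trained models to sampling and approximation errors. The collapse studied here is driven by feature noise, and for $p\ge0.3$ we prove that it occurs without either kind of error.

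**Threshold dynamics:** Alternating diffusion with thresholding is the scheme of Merriman et al. (1992). Replacing a coarsening system by the sign of a diffusing Gaussian field is an idea of Ohta et al. (1982), who obtained the arcsine form of the correlations. Physicists have argued that this approximation becomes exact in high dimension (see Bray, 1994). Theorem 1 proves a statement of that type on the hypercube. The optimal chain is also a weighted majority dynamics. Convergence of majority dynamics to the initial majority is known on sufficiently dense random graphs (Benjamini et al., 2016; Fountoulakis et al., 2020; Chakraborti et al., 2023). Those proofs use the randomness of the graph, whereas our graph is fixed.

## 2 Background

Bits take values in $\{\pm1\}$, logarithms are natural, and $\operatorname{sign}(0)=1$. Fix a bitflip rate $p\in(0,1/2)$ and let $\rho=1-2p$. The noise operator is
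$$
Tg(x)=\sum_yT(x,y)g(y),\qquad T(x,y)=\prod_{i=1}^n\frac{1+\rho x_iy_i}{2}.
$$
Its power $T^t$ is the noise operator with correlation $\rho^t$. If $X$ is uniform and $Z$ is its noisy version, then $\mathbb E[g(X)\mid Z=z]=Tg(z)$. The optimal predictor is thus $g_N^*=\operatorname{sign}(Tg)$. We write $\mathrm I[g]=\sum_i\Pr_x(g(x)\ne g(x^{\oplus i}))$ for sensitivity and $\operatorname{avg}(g)$ for the mean of $g$ over the cube.

**The self-training chain.** Let $f_0=f$ be a uniformly random boolean function. Student $t\ge1$ receives a balanced dataset of examples $(Z,f_{t-1}(X))$: for each $z$, it gets an odd number $m_t$ of independent examples conditioned on $Z=z$. It minimizes training error over all boolean functions, so $f_t(z)$ is the majority of the $m_t$ labels at $z$. We also allow $m_t=\infty$, meaning $f_t=(f_{t-1})_N^*$. Probabilities below are over the target and all datasets.

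**The linear chain.** Define
$$
u_t=\rho^{2t},\qquad \lambda_t=nu_t,\qquad \sigma_t=\Big(\frac{1+u_t}{2}\Big)^{n/2},\qquad \kappa_t=\frac{\sigma_t}{\sigma_{t-1}},\qquad M_t=m_t\kappa_t^2 .
$$
The vector $v_{t,x}(z)=T^t(x,z)/\sigma_t$ has unit Euclidean norm. The field
$$
G_t(x)=\frac{T^tf(x)}{\sigma_t}=\sum_zv_{t,x}(z)f(z)
$$
has unit variance and satisfies $TG_{t-1}=\kappa_tG_t$. Its covariances are
$$
\langle v_{s,x},v_{t,y}\rangle=\prod_{i=1}^n\frac{1+\rho^{s+t}x_iy_i}{\sqrt{(1+u_s)(1+u_t)}}.\tag{1}
$$
We include $G_\infty=2^{-n/2}\sum_zf(z)$, whose sign is the majority label of $f$.

In the regime we study, the labels that student $t$ sees at a typical input have a bias of order $\kappa_t$. Detecting such a bias takes about $\kappa_t^{-2}$ labels. Thus $M_t$ measures the dataset in units of the size needed to learn the optimal predictor.

## 3 Self-training on noisy features follows the noise operator

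**Theorem 1.** For every $p\in(0,1/2)$ there are constants $c_0,C_0>0$ with the following property. Let $f$ be uniformly random, and suppose that one of these conditions holds as $n\to\infty$:

- **(A)** $\inf_tM_t\to\infty$, and $\log M_t\le c_0\lambda_t+\sqrt{\log n}$ for every $t\ge1$.
- **(B)** $m_t=\infty$ for every $t\ge1$, and $p\ge0.3$.

Then
$$
\sup_{t\ge1}\ \Pr\big(f_t(x)\ne\operatorname{sign}(T^tf(x))\big)\longrightarrow0,\tag{2}
$$
and the same is true with $(f_{t-1})_N^*$ in place of $f_t$. Moreover, with probability tending to one, every $f_t$ with $t\ge C_0\log n$ is identically equal to the majority label of $f$.

By symmetry, the probability in (2) does not depend on $x$. Condition (A) holds, for example, if $m_t$ is the least odd integer above $\kappa_t^{-2}\log n$. In the first generations it allows exponentially more data than that. The theorem implies that the lookup tables in (A) are successful learners, since each agrees with its own optimal predictor on almost all inputs.

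**Corollary 2.** Under (A) or (B), uniformly in $s,t\ge1$ and $x,y$,
$$
\mathbb E[f_s(x)f_t(y)]=\tfrac2\pi\arcsin\langle v_{s,x},v_{t,y}\rangle+o(1).\tag{3}
$$
In particular, uniformly in $t\ge1$,
$$
\mathbb E\,\mathrm I[f_t]=\tfrac{2n}{\pi}\arctan(\rho^t)+o(n),\tag{4}
$$
$$
\mathbb E[\operatorname{avg}(f_t)^2]=\tfrac2\pi\arcsin(e^{-\lambda_t})+o(1),\tag{5}
$$
$$
\mathbb E[f_t(x)f_{t+1}(x)]=\tfrac2\pi\arcsin(e^{-2p^2\lambda_t})+o(1).\tag{6}
$$

Put $t_c=\log n/(2\log(1/\rho))$, so that $\lambda_t=\rho^{2(t-t_c)}$. By (5), $f_t$ is nearly balanced when $t-t_c\to-\infty$ and nearly constant when $t-t_c\to+\infty$. By (6), a student before this window predicts its teacher's noiseless labels no better than a coin, asymptotically. The majority label of $f$ survives $\Theta(\log n)$ such generations.

### 3.1 Dataset size versus time to collapse

One might expect poorly trained students to collapse sooner. In this model they collapse later.

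**Proposition 3.** For a uniformly random target and any finite odd $m_1,m_2,\dots$,
$$
\mathbb E[\operatorname{avg}(f_t)^2]\le(t+1)\,2^{-n}m_1\cdots m_t\le(t+1)\,M_1\cdots M_t .
$$

With a fixed number $m\ge3$ of examples per input, collapse therefore takes at least $(1-o(1))\,n/\log_2m$ generations. The proposition also shows that the lower end of the window in (A) has the right scale. Collapse near $t_c$ is impossible if the geometric mean of the $M_j$ up to that time stays below a constant smaller than one.

## 4 Controlling the errors made by rounding

Fix a small constant $\lambda_*\in(0,1/16)$, and let $\bar t$ be the first $t$ with $\lambda_t\le\lambda_*$. The main task is to follow the chain up to $\bar t$, after which hypercontractivity finishes the collapse. Let $\Psi(g)=\mathbb E\operatorname{sign}(g+\xi)$, where $\xi$ is a standard Gaussian.

**Proposition 4.** Assume (A), and let $h_t=Tf_{t-1}/\kappa_t$. There are deterministic odd functions $F_t$, with $F_t\ge\Psi/3$ on $[0,\infty)$, such that
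$$
\max_{1\le t\le\bar t}\ \mathbb E\big(h_t(x)-F_t(G_t(x))\big)^2\le n^{-1/6+o(1)} .
$$

An error that is constant across the cube is amplified by $1/\kappa_t$ in one generation, which is an exponentially large factor at first. So we do not track the size of the error directly. We track its derivative with respect to each target value $f(z)$, *relative to* the derivative $v_{t,x}(z)$ of the linear chain. Since $T$ has positive entries, applying $T/\kappa_t$ does not increase this relative error. The Poincaré inequality turns it back into a bound on the error itself, which is what the nonlinear step requires.

**Proposition 5.** Assume (B). Then $\max_{1\le t\le\bar t}\Pr(f_t(x)\ne\operatorname{sign}G_t(x))\to0$.

An optimal student responds discontinuously to its teacher, so the derivative argument is unavailable. We instead confine $f_t$ between two level sets of $G_t$, as in comparison arguments for threshold dynamics (Evans, 1993). This pays the full amplification. For $p\ge0.3$ the rounding errors are small enough to afford it.

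We prove Proposition 4 in Appendix B, Proposition 5 in Appendix C, and the results of Section 3 in Appendix D.

## 5 Discussion

**Limitations:** We do not prove Theorem 1 for exactly optimal students when $p<0.3$. At those rates our proof needs the sampling fluctuations retained by the upper bound in (A). The results are asymptotic, and they concern idealized students rather than trained transformers. Some assumption on the target is necessary, since optimal students preserve a self-predicting target forever.

**Future work:** We expect that the upper bound in (A) can be removed at every noise rate. Doing so seems to require anticoncentration of $Tf_t(x)$ at exponentially small scales. It would also be useful to know how much noiseless data must be mixed into each generation to prevent collapse.

### 5.1 Conclusion

For random targets and the students covered by Theorem 1, the loss of sensitivity caused by feature noise is the first step of an asymptotically solvable process. That process needs no architectural preference for simple functions. It ends after logarithmically many generations, retaining only the majority label of the target.

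# Appendices

## A Background

### A.1 Notation and standard facts

Throughout, $n$ is large. The letter $C$ denotes constants that depend only on $p$ and $\lambda_*$. Put
$$
w=\rho^2,\qquad r_t=\frac{1-u_t}{1+u_t},\qquad \delta_t=(1+u_t)^{-n/2},\qquad \theta=e^{-(1-w)^2n/8}.
$$
By (1), $\langle v_{t,x},v_{t,y}\rangle=r_t^{d(x,y)}$, where $d$ is Hamming distance. Computing one coordinate at a time also gives
$$
\sum_zv_{t,x}(z)^3=\tau(u_t)^n,\qquad \tau(u)=\frac{1+3u}{\sqrt2\,(1+u)^{3/2}},\qquad \kappa_{t+1}^2\le e^{-(1-w)\lambda_t/2}.\tag{7}
$$
The function $\tau$ is strictly increasing on $[0,1]$, with $\tau(1)=1$. Hence $\max_zv_{t,x}(z)\le\tau(w)^{n/3}$ is exponentially small for $t\ge1$. Also $1-\kappa_{t+1}^2\ge1/C$ for $t<\bar t$.

For $s\le\bar t$ we have $\bar t-s+1\le C\log(2+\lambda_s)$. Treating $\lambda_s\le\log n$ and $\lambda_s>\log n$ separately, we obtain, for every fixed $c>0$ and uniformly in $s$,
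$$
\exp\big(C(\bar t-s+1)\sqrt{\log n}\big)\le n^{o(1)}e^{c\lambda_s}.\tag{8}
$$

We use the following standard facts. Apart from (F2), see O'Donnell (2014). Write $\|\chi\|_{C^3}=\max_{0\le j\le3}\|\chi^{(j)}\|_\infty$.

**(F1) Lindeberg replacement.** Replacing the values $f(z)$ by independent standard Gaussians changes $\mathbb E[\chi_1(\langle v,f\rangle)\chi_2(\langle v',f\rangle)]$ by at most
$$
O(1)\,\|\chi_1\|_{C^3}\|\chi_2\|_{C^3}\sum_z\big(|v(z)|^3+|v'(z)|^3\big).
$$
By smoothing the sign function and using Sheppard's formula, it follows that
$$
\mathbb E[\operatorname{sign}G_s(x)\operatorname{sign}G_t(y)]=\tfrac2\pi\arcsin\langle v_{s,x},v_{t,y}\rangle+o(1),\tag{9}
$$
uniformly over $1\le s,t\le\infty$ and $x,y$. Likewise $\Pr(|G_t(x)|\le a)\le a+o(1)$, uniformly in $t\ge1$ and $a\ge0$.

**(F2) Berry–Esseen** (Bentkus, 2005). Let $X_i$ be independent centered vectors in dimension one or two, whose sum has nonsingular covariance $\Sigma$. The sum and the centered Gaussian with covariance $\Sigma$ give every convex set the same probability, up to $O(\sum_i\mathbb E\|\Sigma^{-1/2}X_i\|^3)$.

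**(F3) Gaussian smoothing.** Let $U_\kappa\chi(g)=\mathbb E\chi(\kappa g+\sqrt{1-\kappa^2}\,\xi)$. For smooth bounded $\chi$ with bounded derivative,
$$
(U_\kappa\chi)'=\kappa U_\kappa(\chi'),\qquad \|(U_\kappa\chi)^{(j)}\|_\infty\le O_j(1)\,\kappa^j(1-\kappa^2)^{-j/2}\|\chi\|_\infty .
$$
If a bounded $\chi$ has orthonormal Hermite coefficients $\hat\chi_j$, and the standard Gaussians $\xi,\xi'$ have correlation $R$, then $\mathbb E[\chi(\xi)\chi(\xi')]=\sum_j\hat\chi_j^2R^j$.

**(F4) Poincaré inequality.** For a function $A$ of the target, let $A^\pm$ be its value with $f(z)$ set to $\pm1$, and let $D_zA=(A^+-A^-)/2$. Then $\operatorname{Var}A\le\sum_z\|D_zA\|_2^2$. Also, a function of independent variables that changes by at most $a_i$ when variable $i$ changes has variance at most $\frac14\sum_ia_i^2$.

**(F5) Hypercontractivity.** If $B$ has density $\mu$ in the cube, then $\operatorname{avg}((T1_B)^2)\le\mu^{2/(1+w)}$.

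### A.2 One step from the linear chain

Define
$$
\eta_t=n^{-1/6}e^{-c_1\lambda_t}.
$$
Here $c_1>0$ depends only on $p$. We take it small enough that (11) below holds and that $\tau(w)^{n/3}$, $\kappa_1$ and $\theta^{1/2}$ are all at most $e^{-2c_1n}$. These three quantities are then at most $\eta_t$, even after multiplication by a fixed power of $n$.

**Lemma 6.** Let $1\le t<\bar t$ and $\kappa=\kappa_{t+1}$, and fix $x$. For a distribution $\nu$ on the cube and a bounded function $\chi$, set
$$
V=\mathbb E\Big(\sum_y\nu(y)\chi(G_t(y))-U_\kappa\chi(G_{t+1}(x))\Big)^2 .
$$

(a) If $\nu(y)=T(x,y)T^t(y,z)/T^{t+1}(x,z)$ for some $z$, then $V\le C\|\chi\|_{C^3}^2\,\eta_t$.

(b) If $\nu=T(x,\cdot)$ and $\chi(g)=2\cdot1_{\{g>a\}}-1$ with $0\le a\le\delta_t$, then $V\le C\eta_t$. Moreover,
$$
V\le2A_3^n+Cn^{3/2}\tau(u_t)^n,\qquad\text{where } A_j=1-\tfrac{1-w}{2}(1-r_t^j).
$$

*Proof.* Write $u,r,\lambda$ for $u_t,r_t,\lambda_t$. Expanding the square leaves expectations involving at most two linear forms in $f$. We first replace $f$ by a Gaussian vector.

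In case (a), this costs at most $C\|\chi\|_{C^3}^2\tau(u)^n$ by (F1) and (7). In case (b), $U_\kappa\chi$ is an average of threshold functions, so (F2) applies. Two distinct forms have correlation at most $1-1/(Cn)$. Indeed, $1-r\ge u>\lambda_*/n$, and
$$
\langle v_{t,y},v_{t+1,x}\rangle^2\le\frac{(1+\rho u)^2}{(1+u)(1+wu)}\le1-\frac{u(1-\rho)^2}{4}.
$$
The cost in case (b) is thus at most $Cn^{3/2}\tau(u)^n$.

Draw $y,y'$ independently from $\nu$. Set $R=\langle v_{t,y},v_{t,y'}\rangle$ and $R'=\langle v_{t,y},v_{t+1,x}\rangle$, both of which lie in $(0,1]$. With $Q(s)=\sum_j\hat\chi_j^2s^j$, the Gaussian value of $V$ is
$$
V_0=\mathbb EQ(R)-2\,\mathbb EQ(\kappa R')+Q(\kappa^2).\tag{10}
$$
For $s\in[0,1]$ we have $|s^j-\kappa^{2j}|\le|s-\kappa^2|/(1-\kappa^2)$. Therefore
$$
V_0\le C\|\chi\|_\infty^2\Delta,\qquad \Delta=\mathbb E|R-\kappa^2|+\mathbb E|R'-\kappa| .
$$

We bound $\Delta$ in two ways. In both cases $\nu$ is a product measure, and each bit takes each value with probability at least $(1-\rho)^2/4$. Hence
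$$
\mathbb ER=\prod_i\big(1-(1-r)\Pr(y_i\ne y_i')\big)\le e^{-(1-\rho)^2\lambda/4}.
$$
Also $\mathbb ER'\le\|\mathbb Ev_{t,y}\|=(\mathbb ER)^{1/2}$. Together with (7), this gives
$$
\Delta\le4e^{-2c_1\lambda}.\tag{11}
$$

Now suppose $\lambda\le\log^2n$. Taking logarithms in (1), we have, up to errors $O(nu^2)$,
$$
\log R=u\sum_iy_iy_i'-\lambda,\qquad \log R'=\rho u\sum_ix_iy_i-\tfrac{1+w}{2}\lambda,\qquad \log\kappa=-\tfrac{1-w}{2}\lambda .
$$
Under $\nu$, $\mathbb Ey_i=\rho x_i+O(\sqrt u)$. The two sums therefore differ from $wn$ and $\rho n$, respectively, by $O(\sqrt n+n\sqrt u)$ in $L^1$. Since $|a-b|\le|\log a-\log b|$ on $(0,1]$, we get $\Delta=O(n^{-1/2}\log^3n)$. Using (11) for larger $\lambda$, we conclude that $\Delta\le n^{-1/3}$ always. The geometric mean of this bound and (11) is $2\eta_t$. This proves (a) and the first bound in (b).

For the second bound, note that $\nu=T(x,\cdot)$ gives $\mathbb Ev_{t,y}=\kappa v_{t+1,x}$. Thus $\mathbb ER=\kappa^2$ and $\mathbb ER'=\kappa$, and also $\mathbb ER^j=A_j^n$. Convexity of $Q$ gives $\mathbb EQ(\kappa R')\ge Q(\kappa^2)$. By (10),
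$$
V_0\le\mathbb EQ(R)-Q(\kappa^2)\le\sum_{j\ge2}\hat\chi_j^2A_j^n\le\hat\chi_2^2A_2^n+A_3^n .
$$
Direct integration gives $\hat\chi_2^2=a^2e^{-a^2}/\pi\le\delta_t^2=(\frac{1+r}{2})^n$. Finally,
$$
4A_3-2(1+r)A_2=(1-r)\big(1+w-(1-w)r^2\big)\ge0,
$$
so $V_0\le2A_3^n$. ∎

## B Proof of Proposition 4

Set $c_0=(1-w)c_1/6$. Condition (A) and (8) give
$$
\prod_{j=s}^{\bar t}(CM_j^2)\le n^{o(1)}e^{c_1\lambda_s/2}\qquad(1\le s\le\bar t).\tag{12}
$$
In particular, $P:=\prod_{j\le\bar t}M_j\le n^{o(1)}e^{c_1n/4}$.

### B.1 The response of a lookup table

Let $q_m(b)$ be the expected majority of $m$ independent signs with mean $b$. For odd $m$, Russo's formula gives
$$
q_m'(b)=\mathrm I[\mathrm{MAJ}_m]\,(1-b^2)^{(m-1)/2},\qquad \mathrm I[\mathrm{MAJ}_m]\le\sqrt m .
$$
Differentiating, and using $|b|^i(1-b^2)^k=O_i((k+1)^{-i/2})$, we find $|q_m^{(j)}|\le Cm^{j/2}$ on $[-1,1]$ for $j\le4$.

Put $\phi_t(h)=q_{m_t}(\kappa_th)$ for $|h|\le1/\kappa_t$. This function is odd and increasing, and it is concave for $h\ge0$. It satisfies
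$$
\|\phi_t'\|_\infty\le\sqrt{M_t},\qquad \|\phi_t^{(j)}\|_\infty\le CM_t^{j/2}\ \ (j\le4),\qquad \phi_t(h)\ge1-2e^{-M_th^2/2}\ \ (h\ge0),\tag{13}
$$
where the last bound is Hoeffding's inequality.

Given the earlier generations, the values $f_t(y)$ are independent with means $\phi_t(h_t(y))$. We realize the chain using independent variables $\zeta_{t,y}$, uniform on $[-1,1]$, by setting $f_t(y)=1$ exactly when $\zeta_{t,y}\le\phi_t(h_t(y))$. For fixed $\zeta$, every generation is a monotone function of the target.

### B.2 Removing the sampling fluctuations

Let $\mathbb E_\zeta$ denote expectation with the target held fixed. Define
$$
\bar h_t=\mathbb E_\zeta h_t,\qquad b_t=\mathbb E_\zeta\phi_t(h_t)-\phi_t(\bar h_t).
$$
Then
$$
\bar h_1=G_1,\qquad \bar h_{t+1}=\kappa_{t+1}^{-1}T\big(\phi_t(\bar h_t)+b_t\big).\tag{14}
$$

**Lemma 7.** For every target, every $1\le t\le\bar t$, and all $x,z$,
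$$
\operatorname{Var}_\zeta h_t(x)\le tP^2\theta^2,\qquad |D_zb_t(x)|\le\theta^{1/2}v_{t,x}(z).
$$

*Proof.* Consider two copies of the chain that differ in generation $s<t$ only at the input $y$, and that use the same $\zeta$ afterwards. Given the past, the expectation of $|f_j-f_j'|$ at any input is $|\phi_j(h_j)-\phi_j(h_j')|\le M_j|h_j-h_j'|$. Iterating gives
$$
\mathbb E_\zeta|h_t(x)-h_t'(x)|\le2P\,T^{t-s}(x,y)\,\sigma_s/\sigma_t .\tag{15}
$$
This remains true if some later values are forced to agree in the two copies. For $1\le s<t$,
$$
\sum_y\Big(T^{t-s}(x,y)\frac{\sigma_s}{\sigma_t}\Big)^2=\Big(1-\frac{(1-u_s)(1-u_{t-s})}{2(1+u_t)}\Big)^n\le\theta^2.\tag{16}
$$
Reveal the generations in order. By (F4), (15) and (16), each contributes at most $P^2\theta^2$ to the variance of $h_t(x)$. This proves the first claim.

Suppose we force one value in each of the generations $1,\dots,t-1$, and call the resulting field $h_t^{\rm forced}$. Adding the constraints one at a time, (15) and (16) show that each changes $h_t(x)$ by at most $2P\theta$ in $L^1$. With the variance bound, this gives
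$$
\mathbb E_\zeta|h_t^{\rm forced}(x)-\bar h_t(x)|\le3tP\theta.\tag{17}
$$

For the second claim we follow a line of descent, as in the size-biasing method of Lyons et al. (1995). Run the chains with $f(z)=+1$ and $f(z)=-1$ using the same $\zeta$. By monotonicity, $X_j=(f_j^+-f_j^-)/2$ takes values in $\{0,1\}$. We have $X_0=1_{\{z\}}$ and $D_zh_j=TX_{j-1}/\kappa_j$.

Given the generations before $j$, the event $X_j(y_j)=1$ depends only on $\zeta_{j,y_j}$. Its probability is at most
$$
\frac{M_j}{\kappa_j}\sum_{y_{j-1}}T(y_j,y_{j-1})X_{j-1}(y_{j-1}).
$$
Conditioning on this event has the same effect on the two chains as forcing $f_j^\pm(y_j)=\pm1$.

Let $W\ge0$ be any function of the two trajectories. Expand $D_zh_t(x)$ and apply this observation for $j=t-1,\dots,1$ in turn. We get
$$
\mathbb E_\zeta[W\,D_zh_t(x)]\le P\sum_{\gamma}\Big(\prod_{j=1}^t\frac{T(y_j,y_{j-1})}{\kappa_j}\Big)\mathbb E^\gamma_\zeta W\le P\,v_{t,x}(z)\max_\gamma\mathbb E^\gamma_\zeta W .
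$$
Here $\gamma$ ranges over paths $z=y_0,y_1,\dots,y_t=x$, and $\mathbb E_\zeta^\gamma$ refers to the chains forced at $y_1,\dots,y_{t-1}$.

Take $W=|h_t^+(x)-\bar h_t^+(x)|+|h_t^-(x)-\bar h_t^-(x)|$. Then $\mathbb E_\zeta^\gamma W\le6tP\theta$ by (17). Write $\phi[a,b]=\int_0^1\phi'(sa+(1-s)b)\,ds$, so that
$$
D_z\phi(A)=\phi[A^+,A^-]\,D_zA.\tag{18}
$$
At the input $x$, this gives
$$
D_zb_t=\mathbb E_\zeta\Big[\big(\phi_t[h_t^+,h_t^-]-\phi_t[\bar h_t^+,\bar h_t^-]\big)D_zh_t\Big].
$$
The difference in parentheses has absolute value at most $CM_tW$, and $D_zh_t\ge0$. Hence $|D_zb_t(x)|\le CtP^3\theta\,v_{t,x}(z)$. Our bounds on $P$ and $\theta$ give $CtP^3\theta\le\theta^{1/2}$. ∎

### B.3 The profiles

Define
$$
F_1(g)=\frac{\tanh(\kappa_1g)}{\kappa_1},\qquad \psi_t=\phi_t\circ F_t,\qquad F_{t+1}=\kappa_{t+1}^{-1}U_{\kappa_{t+1}}\psi_t .
$$
These functions are odd. They are well defined because $|\psi_t|\le1$ and $|F_t|\le1/\kappa_t$. By (F3) and (13), for $t\le\bar t$ and $1\le j\le4$,
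$$
\|F_t^{(j)}\|_\infty\le C,\qquad\|\psi_t^{(j)}\|_\infty\le CM_t^2.\tag{19}
$$

We check by induction that $F_t\ge\Psi/3$ on $[0,\infty)$. For $t=1$, we have $F_1(g)\ge\tanh g\ge\frac13\min(g,1)\ge\frac13\Psi(g)$.

For the inductive step, (13) gives $\phi_t(1/3)\ge1/2$, so concavity gives $\phi_t(h)\ge3h/2$ on $[0,1/3]$. Thus $F_t\ge\Psi/3$ implies $\psi_t\ge\Psi/2$ on $[0,\infty)$. By reflection, $U_\kappa$ preserves the class of odd functions that are nonnegative on $[0,\infty)$. Since $\Psi$ is concave there, for $g\ge0$ and $\kappa=\kappa_{t+1}$ we obtain
$$
F_{t+1}(g)\ge\frac{U_\kappa\Psi(g)}{2\kappa}=\frac1{2\kappa}\Psi\Big(\frac{\kappa g}{\sqrt{2-\kappa^2}}\Big)\ge\frac{\Psi(g)}{2\sqrt2}\ge\frac{\Psi(g)}3 .
$$

### B.4 The relative error

Let
$$
e_t=\bar h_t-F_t(G_t),\qquad \epsilon_t=\max_{x,z}\frac{\|D_ze_t(x)\|_2}{v_{t,x}(z)},
$$
where the norm is over the random target. The error $e_t(x)$ is an odd function of $f$, so it has mean zero. Since $v_{t,x}$ is a unit vector, (F4) gives
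$$
\|e_t(x)\|_2\le\epsilon_t.\tag{20}
$$
From $|1-F_1'(g)|\le\kappa_1|g|$ and (18), we get $\epsilon_1\le3\kappa_1$.

Let $t<\bar t$ and $\kappa=\kappa_{t+1}$. By (14),
$$
e_{t+1}=\kappa^{-1}T\big[\phi_t(\bar h_t)-\psi_t(G_t)\big]+\kappa^{-1}Tb_t+\big[\kappa^{-1}T\psi_t(G_t)-F_{t+1}(G_{t+1})\big].
$$
We bound the contribution of each of the three terms to $\epsilon_{t+1}$. The key identity is
$$
\kappa^{-1}T(x,y)\,v_{t,y}(z)=v_{t+1,x}(z)\,\nu(y),\tag{21}
$$
where $\nu$ is the probability distribution in Lemma 6(a).

*First term.* Put $A=\bar h_t(y)$ and $B=F_t(G_t(y))$. By (18),
$$
D_z\big(\phi_t(A)-\phi_t(B)\big)=\phi_t[A^+,A^-]\,D_ze_t(y)+\big(\phi_t[A^+,A^-]-\phi_t[B^+,B^-]\big)D_zB .
$$
By (19), $|D_zB|\le Cv_{t,y}(z)$ for every target. Its coefficient has absolute value at most $CM_t(|e_t^+(y)|+|e_t^-(y)|)$. By (20), the whole expression has norm at most $CM_t\epsilon_tv_{t,y}(z)$. By (21), the first term contributes at most $CM_t\epsilon_t$.

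*Second term.* By Lemma 7 and (21), it contributes at most $\theta^{1/2}$.

*Third term.* We have $F_{t+1}'=U_\kappa(\psi_t')$. By (18), (19) and (21), applying $D_z$ to this term at $x$ and dividing by $v_{t+1,x}(z)$ gives
$$
\sum_y\nu(y)\psi_t'(G_t(y))-U_\kappa(\psi_t')(G_{t+1}(x)),
$$
up to an error of at most $CM_t^2\tau(w)^{n/3}$. By Lemma 6(a) with $\chi=\psi_t'$, the contribution is at most $CM_t^2\sqrt{\eta_t}$.

Altogether,
$$
\epsilon_{t+1}\le CM_t^2\big(\epsilon_t+\sqrt{\eta_t}\big).
$$
We have $\epsilon_1\le\sqrt{\eta_1}$ and $\bar t=O(\log n)$. Unrolling the recursion and using (12), we get, for all $t\le\bar t$,
$$
\epsilon_t\le2\sum_{1\le s<\bar t}n^{o(1)}e^{c_1\lambda_s/2}\sqrt{\eta_s}=n^{-1/12+o(1)} .
$$
By (20) and Lemma 7,
$$
\mathbb E\big(h_t(x)-F_t(G_t(x))\big)^2\le\epsilon_t^2+tP^2\theta^2\le n^{-1/6+o(1)}. \qquad∎
$$

## C Proof of Proposition 5

Here $w\le0.16$. Let $\alpha=1/\log^2n$ and $a_t=t\alpha\delta_t$. For $t\le\bar t$, we have $a_t\le\delta_t$ and $a_t=O(1/\log n)$. Define
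$$
B_t=\{y:G_t(y)>a_t,\ f_t(y)=-1\},\qquad \pi_t=\Pr(y\in B_t).
$$
Since $f_1=\operatorname{sign}G_1$, we have $\pi_1=0$.

Let $t<\bar t$, $\kappa=\kappa_{t+1}$ and $\chi(g)=2\cdot1_{\{g>a_t\}}-1$. Then $f_t\ge\chi(G_t)-2\cdot1_{B_t}$. Suppose that $x\in B_{t+1}$. Since $\kappa\delta_{t+1}=\delta_t$, we have $\kappa G_{t+1}(x)-a_t>\alpha\delta_t$, and so
$$
U_\kappa\chi(G_{t+1}(x))=\Psi\Big(\frac{\kappa G_{t+1}(x)-a_t}{\sqrt{1-\kappa^2}}\Big)\ge\Psi(\alpha\delta_t)\ge\frac{\alpha\delta_t}{2}.
$$
On the other hand, $Tf_t(x)\le0$. Therefore either $T1_{B_t}(x)\ge\alpha\delta_t/8$, or $T[\chi(G_t)](x)$ differs from $U_\kappa\chi(G_{t+1}(x))$ by at least $\alpha\delta_t/4$. Writing $V_t$ for the quantity in Lemma 6(b), Markov's inequality gives
$$
\pi_{t+1}\le\frac{8\pi_t}{\alpha\delta_t}+\frac{16V_t}{(\alpha\delta_t)^2}.
$$

Since $w/(2(1-w))<1/10$, we have
$$
\delta_s^{-2}\prod_{j>s}\delta_j^{-1}\le\Gamma(u_s)^n,\qquad\text{where }\Gamma(u)=(1+u)e^{u/10}.
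$$
Unrolling the recursion and applying (8) with $c=1/200$ gives
$$
\pi_t\le\sum_{1\le s<\bar t}(8/\alpha)^{\bar t-s+1}V_s\,\Gamma(u_s)^n\le n^{o(1)}\sum_{1\le s<\bar t}e^{\lambda_s/200}\,V_s\,\Gamma(u_s)^n.\tag{22}
$$

If $\lambda_s\le\frac1{10}\log n$, we use $V_s\le Cn^{-1/6}$ and $\Gamma(u_s)^n\le e^{1.1\lambda_s}$. The corresponding summand on the right of (22) is $O(n^{-1/20})$.

Otherwise we use the second bound in Lemma 6(b). For $u=u_s\le w\le0.16$,
$$
A_3=1-\frac{(1-w)u(3+u^2)}{(1+u)^3}\le1-1.6u,\qquad \tau(u)\Gamma(u)=\frac{(1+3u)e^{u/10}}{\sqrt{2(1+u)}}\le0.99 .
$$
The last expression is increasing in $u$, so it suffices to check it at $u=0.16$. The first inequality gives $A_3\Gamma(u)\le e^{-u/2}$. Hence the summand is at most
$$
e^{\lambda_s/200}\big(2e^{-\lambda_s/2}+Cn^{3/2}\,0.99^n\big)=O(n^{-1/25}).
$$

There are $O(\log n)$ summands, so $\max_{t\le\bar t}\pi_t\to0$. The argument did not use the rule for breaking ties, so it applies equally with the signs reversed. Finally, $\Pr(|G_t(x)|\le a_t)=o(1)$ by (F1). ∎

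## D Proofs of the results in Section 3

### D.1 Proof of Theorem 1

*Generations up to $\bar t$.* Under (B), Proposition 5 gives (2) for $t\le\bar t$.

Under (A), fix $a>0$. By Proposition 4 and (F1), outside an event of probability $a+o(1)$ we have $|G_t(x)|>a$ and $|h_t(x)-F_t(G_t(x))|\le\Psi(a)/6$. Then $h_t(x)$ has the sign of $G_t(x)$, and $|h_t(x)|\ge\Psi(a)/6$. By (13), the student outputs that sign except with conditional probability $e^{-M_t\Psi(a)^2/72}=o(1)$. Since $a$ is arbitrary, (2) holds over $t\le\bar t$, both for $f_t$ and for $(f_{t-1})_N^*=\operatorname{sign}h_t$.

*Later generations.* Let $S_t=\{x:f_t(x)\ne\operatorname{sign}G_\infty\}$, and let $\mu_t$ be its density. The correlation of $G_t(x)$ with $G_\infty$ is $\delta_t\ge e^{-\lambda_t/2}$. By (9), uniformly in $t\ge\bar t$,
$$
\Pr(\operatorname{sign}G_t(x)\ne\operatorname{sign}G_\infty)\le\sqrt{\lambda_*}+o(1).\tag{23}
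$$
Hence $\mathbb E\mu_{\bar t}\le\sqrt{\lambda_*}+o(1)$. Put $\beta=\lambda_*^{1/4}<1/2$. Then $\mu_{\bar t}\le\beta$ except with probability $\beta+o(1)$.

Condition on generations $0,\dots,t$. Each label seen at $x$ differs from $\operatorname{sign}G_\infty$ with probability $b=T1_{S_t}(x)$. If $K$ is binomial with parameters $(m,b)$ and $m\ge3$ is odd, then
$$
\Pr(K>m/2)\le\frac{\mathbb E[K(K-1)]}{(m^2-1)/4}\le4b^2 .
$$
For $m=\infty$, the corresponding bound is $1_{\{b\ge1/2\}}\le4b^2$. Define $\omega>0$ by $1+2\omega=2/(1+w)$. By (F5),
$$
\mathbb E[\mu_{t+1}\mid f_0,\dots,f_t]\le4\mu_t^{1+2\omega}.
$$
Thus $\mu_{t+1}\le\mu_t^{1+\omega}$ except with conditional probability $4\mu_t^\omega$. It follows that
$$
\mu_{\bar t+j}\le\beta^{(1+\omega)^j}\quad\text{for all }j\ge0,\tag{24}
$$
except with probability $\varepsilon(\beta)+o(1)$. Here $\varepsilon(\beta)=\beta+4\sum_{j\ge0}\beta^{\omega(1+\omega)^j}$, which tends to zero with $\beta$.

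Once $(1+\omega)^j\ge n$, the bound in (24) is below $2^{-n}$, so $S_{\bar t+j}$ is empty. For large $n$ this happens by generation $C_0\log n$, with $C_0$ depending only on $p$.

By (23) and (24), the probability in (2) is at most $\sqrt{\lambda_*}+\beta+\varepsilon(\beta)+o(1)$ for all $t\ge\bar t$. The predictor $(f_t)_N^*$ differs from $\operatorname{sign}G_\infty$ on a set of density at most $2\mu_t$, so it obeys the same bound with $2\beta$ in place of $\beta$. Letting $n\to\infty$ and then $\lambda_*\to0$ proves all the claims. ∎

### D.2 Proof of Corollary 2

Equation (3) follows from (2) and (9). Taking $s=t$ and $d(x,y)=1$ gives (4), because $\arccos r_t=2\arctan\rho^t$.

For independent uniform $x,y$, the variable $r_t^{d(x,y)}\in[0,1]$ has mean $(1+u_t)^{-n}$ and second moment $(1+u_t^2)^n(1+u_t)^{-2n}$. Treating $\lambda_t\le\log n$ and $\lambda_t>\log n$ separately shows that it differs from $e^{-\lambda_t}$ by $o(1)$ in $L^2$, uniformly in $t$. Averaging (3) gives (5).

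Finally,
$$
\langle v_{t,x},v_{t+1,x}\rangle=\Big(1-\frac{4p^2u_t}{(1+u_t)(1+wu_t)}\Big)^{n/2}=e^{-2p^2\lambda_t}+o(1)
$$
uniformly in $t$, by the same two cases. This gives (6). ∎

### D.3 Proof of Proposition 3

Use the coupling of Appendix B.1, which is defined for all finite odd $m_j$. Since $|q_m'|\le\sqrt m$ and $T$ preserves averages, generation $j$ multiplies the expected density of disagreement between two coupled chains by at most $\sqrt{m_j}$. Changing one value of $f_s$, where $0\le s\le t$, therefore changes $\mathbb E[\operatorname{avg}(f_t)\mid f_s]$ by at most $2^{1-n}\prod_{s<j\le t}\sqrt{m_j}$.

The $2^n$ values of $f_s$ are independent given the past. By (F4), revealing generation $s$ contributes at most $2^{-n}\prod_{s<j\le t}m_j$ to the variance of $\operatorname{avg}(f_t)$. Its mean is zero by symmetry, so summing over $s$ proves the first inequality. The second follows from $m_1\cdots m_t=M_1\cdots M_t/\sigma_t^2$ and $\sigma_t^2\ge2^{-n}$. ∎
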